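# A Short Proof for Maximization of k-Submodular Functions with a Knapsack and a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li, Zhou and Liu stated the ratio $\frac16(1-e^{-2})$ for maximizing a nonnegative $k$-submodular function under one knapsack and one matroid constraint, and the ratio $\frac13(1-e^{-3})$ when the function is monotone. We give a short proof that both ratios are attainable deterministically in polynomial time. We replace their local search by a greedy algorithm that guesses one element and charges a fixed price per unit of weight. It achieves $\frac13$ for monotone functions and $\frac14$ for non-monotone functions with $k\ge2$. A variant achieves $\frac16$ for non-monotone functions with $k=1$. The proofs use only the definitions of a $k$-submodular function and a matroid.

**Keywords:** $k$-submodularity · Knapsack constraint · Matroid constraint · Approximation algorithm

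## 1 Introduction

Let $G$ be a set of $n$ elements, let $k\ge1$, and let $(k+1)^G$ be the set of $k$-tuples of pairwise disjoint subsets of $G$. Following [7], a function $f$ on $(k+1)^G$ is *$k$-submodular* if
$$f(\boldsymbol x)+f(\boldsymbol y)\ge f(\boldsymbol x\sqcup\boldsymbol y)+f(\boldsymbol x\sqcap\boldsymbol y)$$
for all $\boldsymbol x=(X_1,\dots,X_k)$ and $\boldsymbol y=(Y_1,\dots,Y_k)$. Here the $i$-th component of $\boldsymbol x\sqcap\boldsymbol y$ is $X_i\cap Y_i$, and that of $\boldsymbol x\sqcup\boldsymbol y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$. The case $k=1$ is ordinary submodularity.

For monotone submodular functions, Sviridenko [13] obtained $1-1/e$ under a knapsack constraint by partial enumeration. With an additional matroid, Chekuri et al. [2] obtained $1-1/e-\varepsilon$ by randomized rounding, and Sarpatwar et al. [11] obtained $\frac12(1-e^{-2})$ by greedy swaps. Badanidiyuru and Vondrák [1] handled such combined constraints with a density threshold, which Gu et al. [5] later combined with partial enumeration.

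For $k$-submodular functions, the unconstrained problem was studied in [15, 8]. Under a matroid alone, Sakaue [10] proved the ratio $\frac12$ in the monotone case, and Sun et al. [12] proved $\frac13$ in the non-monotone case with $k\ge2$. Wang [14] obtained the same two ratios under a knapsack alone, with one guessed element. Chen et al. [3] improved the non-monotone ratios for each separate constraint by randomization. Zhou et al. [18] developed a continuous framework that also covers combined constraints. For a knapsack together with a matroid, Yu et al. [16] nested a greedy relabeling inside the swap method of [11] and stated the ratios $\frac16(1-e^{-2})$ and, for monotone functions, $\frac13(1-e^{-3})$. A journal sequel [17] extends that method to several matroids.

In this paper we prove that the two ratios of [16] are attainable, using a simpler algorithm. For nonnegative $f$, our contributions are as follows.

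- One deterministic algorithm with $O(n^4k^2)$ oracle calls has ratio $\frac14$ for every $k\ge2$ (Theorem 1), and ratio $\frac13$ for monotone $f$ and every $k\ge1$ (Theorem 2). The algorithm never removes or relabels an element. Its analysis is one observation about the budget and one telescoping sum.
- For non-monotone $f$ and $k=1$, a variant with two sets has ratio $\frac16$ (Theorem 3). The argument of [16] needs two labels and does not cover this case.

The theorems of [16] are phrased for the procedures MK-KM and MK-KM'. Our guarantees are for the same problem, but not for those procedures. Some change is needed, because as printed they can cycle forever (Appendix B).

Several ingredients are borrowed. The idea that a guessed density either fills the budget profitably or excludes little of the optimum is from [1]. Greedy selection by gain minus scaled cost over a matroid appears in [9], and guessing the most valuable optimal elements goes back at least to [13]. Our comparison sequence is that of [10, 12], which builds on [15, 8]. The variant for $k=1$ adapts TwinGreedy [6]; see also [4]. What we add is the combination, in which a single guessed element pays both for the unused budget and for the error in the guessed price.

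Section 2 gives the preliminaries and the algorithm. Section 3 treats the non-monotone case and Sect. 4 the monotone case. Appendix A treats non-monotone functions with $k=1$.

## 2 Preliminaries

### 2.1 k-Submodular Function

We view a solution $\boldsymbol x\in(k+1)^G$ as the set of pairs $(v,i)$ with $v\in X_i$, and call $i$ the *label* of $v$. We write $U(\boldsymbol x)=\bigcup_iX_i$, and $\boldsymbol x\preceq\boldsymbol y$ if every pair of $\boldsymbol x$ is a pair of $\boldsymbol y$. The function $f$ is *monotone* if $\boldsymbol x\preceq\boldsymbol y$ implies $f(\boldsymbol x)\le f(\boldsymbol y)$. For $v\notin U(\boldsymbol x)$, put $f_{\boldsymbol x}(v,i)=f(\boldsymbol x\sqcup(v,i))-f(\boldsymbol x)$. The following facts are standard [15].

**Lemma 1.** *Let $f$ be $k$-submodular and $\boldsymbol x\preceq\boldsymbol y$. Then*
$$f_{\boldsymbol y}(v,i)\le f_{\boldsymbol x}(v,i)\qquad\text{for } v\notin U(\boldsymbol y),\tag{1}$$
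$$f_{\boldsymbol y}(v,i)+f_{\boldsymbol y}(v,j)\ge0\qquad\text{for } v\notin U(\boldsymbol y),\ i\ne j,\tag{2}$$
$$f(\boldsymbol y)-f(\boldsymbol x)\le\sum_{(v,i)\in\boldsymbol y\setminus\boldsymbol x}f_{\boldsymbol x}(v,i).\tag{3}$$

*Proof.* For (1), apply the definition to $\boldsymbol x\sqcup(v,i)$ and $\boldsymbol y$. For (2), apply it to $\boldsymbol y\sqcup(v,i)$ and $\boldsymbol y\sqcup(v,j)$. For (3), add the pairs one at a time and use (1). ∎

### 2.2 k-Submodular Maximization with a Knapsack and a Matroid Constraint

A matroid $(G,\mathcal L)$ is a nonempty family $\mathcal L$ of *independent* sets that is closed under taking subsets and has the augmentation property: if $A,C\in\mathcal L$ and $|A|<|C|$, then $A\cup\{u\}\in\mathcal L$ for some $u\in C\setminus A$.

**Lemma 2.** *Let $A\subseteq C\in\mathcal L$, $v\notin A$ and $A\cup\{v\}\in\mathcal L$. There is $R\subseteq C\setminus A$ with $|R|\le1$ such that $v\notin C\setminus R$ and $(C\setminus R)\cup\{v\}\in\mathcal L$.*

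*Proof.* If $v\in C$, take $R=\{v\}$. Otherwise augment $A\cup\{v\}$ from $C$ until it has at least $|C|$ elements. At most one element of $C$ is left out. ∎

Each element has a weight $w_v\ge0$, and the budget is $B\ge0$. Write $w(A)=\sum_{v\in A}w_v$ and $w_{\boldsymbol x}=w(U(\boldsymbol x))$. A solution $\boldsymbol x$ is *feasible* if $w_{\boldsymbol x}\le B$ and $U(\boldsymbol x)\in\mathcal L$. Given oracles for $\mathcal L$ and for a nonnegative $k$-submodular function $f$, the problem is to find
$$\mathrm{OPT}=\max\{f(\boldsymbol x):\boldsymbol x\text{ is feasible}\}.\tag{4}$$

### 2.3 Algorithm

The algorithm guesses a first pair and a target value $\tau$. It spreads $\tau$ over the remaining budget to obtain a price $\lambda$, and then adds pairs greedily by gain minus cost.

**Algorithm 1. Priced Greedy**

1. Record the empty solution.
2. For every feasible single pair $(a,i)$ and every $m\in[n]$:
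   - (a) Set $\sigma=f((a,i))$, $\tau=m\sigma$ and $\lambda=\tau/(B-w_a)$, with $\lambda=0$ if $w_a=B$.
   - (b) Start from $\boldsymbol x=(a,i)$.
   - (c) Among the pairs $(v,j)$ with $v\notin U(\boldsymbol x)$ and $\boldsymbol x\sqcup(v,j)$ feasible, find one maximizing $f_{\boldsymbol x}(v,j)-\lambda w_v$. If there is one and this maximum is positive, add it to $\boldsymbol x$ and repeat (c).
   - (d) Record $\boldsymbol x$.
3. Return the best recorded solution.

There are at most $n^2k$ runs, each with at most $n$ rounds over at most $nk$ pairs. So the algorithm uses $O(n^4k^2)$ oracle calls and arithmetic operations, and its output is feasible.

## 3 Analysis for Non-monotone k-Submodular Maximization with a Knapsack and a Matroid Constraint

Let $\boldsymbol x^*$ be optimal. By step 1 we may assume that it is not empty. Let $(a,i)$ be a pair of $\boldsymbol x^*$ with the largest value $\sigma=f((a,i))$. By (1) and $f(\emptyset)\ge0$,
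$$f_{\boldsymbol x}(u,j)\le\sigma\qquad\text{for all }(u,j)\in\boldsymbol x^*\text{ and all }\boldsymbol x\text{ with }u\notin U(\boldsymbol x).\tag{5}$$
Applying (3) to $(a,i)\preceq\boldsymbol x^*$ gives $\mathrm{OPT}\le n\sigma$. Hence, for any $c\ge1$, there is a least $m\in[n]$ with $m\sigma\ge\mathrm{OPT}/c$, and $\tau=m\sigma$ satisfies
$$\tau-\sigma\le \mathrm{OPT}/c\le\tau.\tag{6}$$

Consider the run with this $(a,i)$ and $m$; the constant $c$ will be chosen later. Let its successive solutions be $\boldsymbol x^0=(a,i),\boldsymbol x^1,\dots,\boldsymbol x^T$. Step $t$ adds a pair $(v_t,i_t)$ with gain $g_t=f(\boldsymbol x^t)-f(\boldsymbol x^{t-1})>\lambda w_{v_t}\ge0$. Therefore
$$\sigma+\lambda(w_{\boldsymbol x^t}-w_a)\le f(\boldsymbol x^t)\le f(\boldsymbol x^T).\tag{7}$$
Put $g_{T+1}=0$. The first lemma says that, if the run misses its target, the budget never blocks a profitable optimal pair.

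**Lemma 3.** *Suppose $f(\boldsymbol x^T)<\tau$. Let $0\le t\le T$ and $(u,j)\in\boldsymbol x^*$, with $u\notin U(\boldsymbol x^t)$ and $U(\boldsymbol x^t)\cup\{u\}\in\mathcal L$. Then*
$$f_{\boldsymbol x^t}(u,j)\le g_{t+1}+\lambda w_u.$$

*Proof.* If $w_{\boldsymbol x^t}+w_u\le B$, then $(u,j)$ is a candidate in step 2(c). The claim follows from the greedy choice when $t<T$, and from the stopping rule when $t=T$.

Otherwise $w_u>B-w_{\boldsymbol x^t}\ge0$. Since $\boldsymbol x^*$ is feasible, $w_a+w_u\le B$, so $w_a<B$ and $\lambda(B-w_a)=\tau$. By (7) and (5),
$$\lambda w_u\ge\lambda(B-w_{\boldsymbol x^t})=\tau-\lambda(w_{\boldsymbol x^t}-w_a)\ge\tau-f(\boldsymbol x^T)+\sigma>\sigma\ge f_{\boldsymbol x^t}(u,j).\qquad∎$$

Next we insert the greedy pairs into the optimum one at a time.

**Lemma 4.** *Suppose $f(\boldsymbol x^T)<\tau$. There are solutions $\boldsymbol y^1,\dots,\boldsymbol y^T$ with $\boldsymbol x^{t-1}\preceq\boldsymbol y^t$ and $v_t\notin U(\boldsymbol y^t)$ such that*
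$$\mathrm{OPT}\le2f(\boldsymbol x^T)+(\tau-\sigma)-\sum_{t=1}^Tf_{\boldsymbol y^t}(v_t,i_t).\tag{8}$$

*Proof.* Starting from $\boldsymbol o^0=\boldsymbol x^*$, we construct solutions $\boldsymbol o^t$ with
$$\boldsymbol x^t\preceq\boldsymbol o^t,\qquad U(\boldsymbol o^t)\in\mathcal L,\qquad \boldsymbol o^t\setminus\boldsymbol x^t\preceq\boldsymbol x^*.$$
Write $D_t=U(\boldsymbol o^t)\setminus U(\boldsymbol x^t)$. Given $\boldsymbol o^{t-1}$, apply Lemma 2 to $U(\boldsymbol x^{t-1})\subseteq U(\boldsymbol o^{t-1})$ and $v_t$, obtaining $R_t\subseteq D_{t-1}$. Let $\boldsymbol y^t$ be $\boldsymbol o^{t-1}$ with the element of $R_t$, if any, deleted. Put $\boldsymbol o^t=\boldsymbol y^t\sqcup(v_t,i_t)$. The three properties are preserved, and $D_t=D_{t-1}\setminus R_t$.

If a pair $(u,j)$ is deleted, then $U(\boldsymbol x^{t-1})\cup\{u\}\subseteq U(\boldsymbol o^{t-1})$ is independent. By (1) and Lemma 3, the deletion loses $f_{\boldsymbol y^t}(u,j)\le f_{\boldsymbol x^{t-1}}(u,j)\le g_t+\lambda w_u$. So, whether or not a pair is deleted,
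$$f(\boldsymbol o^{t-1})-f(\boldsymbol o^t)\le g_t+\lambda w(R_t)-f_{\boldsymbol y^t}(v_t,i_t).$$
At the end, (3) and Lemma 3 with $t=T$ give
$$f(\boldsymbol o^T)-f(\boldsymbol x^T)\le\lambda w(D_T).$$
Add these inequalities. The gains sum to $f(\boldsymbol x^T)-\sigma$. The sets $R_1,\dots,R_T,D_T$ partition $D_0=U(\boldsymbol x^*)\setminus\{a\}$, and $\lambda w(D_0)\le\lambda(B-w_a)\le\tau$. This gives (8). ∎

**Theorem 1.** *If $k\ge2$, Algorithm 1 has approximation ratio at least $\frac14>\frac16(1-e^{-2})$ for problem (4).*

*Proof.* Take $c=4$. If $f(\boldsymbol x^T)\ge\tau$, we are done by (6). Otherwise Lemma 4 applies. For each $t$, choose a label $j\ne i_t$. Feasibility and cost do not depend on the label, so (2), (1) and the greedy choice give
$$-f_{\boldsymbol y^t}(v_t,i_t)\le f_{\boldsymbol y^t}(v_t,j)\le f_{\boldsymbol x^{t-1}}(v_t,j)\le g_t.$$
Since $\sum_tg_t\le f(\boldsymbol x^T)$, (8) and (6) yield $\mathrm{OPT}\le3f(\boldsymbol x^T)+\mathrm{OPT}/4$. Thus $f(\boldsymbol x^T)\ge\mathrm{OPT}/4$. ∎

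## 4 Analysis for Monotone k-Submodular Maximization with a Knapsack and a Matroid Constraint

Lemmas 3 and 4 hold for every $k\ge1$, and the algorithm needs no change.

**Theorem 2.** *If $f$ is monotone, Algorithm 1 has approximation ratio at least $\frac13>\frac13(1-e^{-3})$ for problem (4).*

*Proof.* Take $c=3$. If $f(\boldsymbol x^T)\ge\tau$, we are done by (6). Otherwise (8) holds, and each $f_{\boldsymbol y^t}(v_t,i_t)$ is nonnegative. By (6), $\mathrm{OPT}\le2f(\boldsymbol x^T)+\mathrm{OPT}/3$. Thus $f(\boldsymbol x^T)\ge\mathrm{OPT}/3$. ∎

## 5 Discussion

The proof in [16] follows a sequence of swaps whose densities change over time. It needs an exchange map between independent sets, an analysis of a nested greedy algorithm, two or three guessed elements, and a recurrence that produces the exponential terms. With a fixed price, Lemma 3 disposes of the budget, and what remains is the usual greedy analysis over a matroid.

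The same proof covers one knapsack and $q$ matroids. Apply Lemma 2 in each matroid and delete the union of the resulting sets, which has at most $q$ elements. The coefficient $2$ in (8) becomes $q+1$. The ratios become $1/(q+2)$ for monotone $f$ and $1/(q+3)$ for non-monotone $f$ with $k\ge2$. We do not claim that these ratios are best possible.

## Appendix A. Non-monotone Functions with k = 1

Here solutions are sets and (2) is vacuous. We modify each run of Algorithm 1 as in TwinGreedy [6]. Keep two sets $X_1,X_2$, both initially $\{a\}$. Among all $h\in\{1,2\}$ and $v\notin X_1\cup X_2$ with $X_h\cup\{v\}$ feasible, maximize $f_{X_h}(v)-\lambda w_v$. If the maximum is positive, add $v$ to $X_h$ and repeat. At the end, record both sets.

**Theorem 3.** *If $k=1$, this variant has approximation ratio at least $\frac16>\frac16(1-e^{-2})$ for problem (4), with $O(n^4)$ oracle calls.*

*Proof.* The calls are counted as before. Let $O$ be a nonempty optimal set, and choose the run as in Sect. 3 with $c=6$. Let $Z_1,Z_2$ be the final sets. By (6), we may assume that both have value less than $\tau$. The proof of Lemma 3 then applies to each set. At any moment,
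$$f_{X_h}(u)\le g+\lambda w_u\qquad\text{if }u\in O\setminus(X_1\cup X_2)\text{ and }X_h\cup\{u\}\in\mathcal L,\tag{9}$$
where $g$ is the gain of the next step, or $0$ if the run has ended.

For $h=1,2$ we maintain a set $D_h$, initially $O\setminus Z_h$, such that $D_h$ is disjoint from $X_1\cup X_2$ and $X_h\cup(O\cap Z_h)\cup D_h\in\mathcal L$. Suppose a step adds $v$ to $X_h$.

- If $v\in O$, then $v\in O\cap Z_h$ already. We only delete $v$ from $D_{3-h}$, if it is there.
- If $v\notin O$, then $X_h\cup(O\cap Z_h)\cup\{v\}\subseteq Z_h$ is independent. By Lemma 2, deleting at most one element from $D_h$ preserves the invariant.

So each step makes at most one deletion. By (1) and (9), an element $u$ deleted from $D_l$ in a step of gain $g$ has $f_{Z_l}(u)\le g+\lambda w_u$. An element that stays in $D_l$ to the end has $f_{Z_l}(u)\le\lambda w_u$. The gains sum to $f(Z_1)+f(Z_2)-2\sigma$, and $\lambda w(O\setminus Z_h)\le\tau$.

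Since $Z_1\cap Z_2=\{a\}\subseteq O$, submodularity and nonnegativity give $f(O)\le f(O\cup Z_1)+f(O\cup Z_2)$. Hence, by (3) and (6),
$$\mathrm{OPT}\le\sum_{h=1}^2\Big[f(Z_h)+\sum_{u\in O\setminus Z_h}f_{Z_h}(u)\Big]\le2f(Z_1)+2f(Z_2)+2(\tau-\sigma)\le4\max_hf(Z_h)+\frac{\mathrm{OPT}}3.$$
Thus $\max_hf(Z_h)\ge\mathrm{OPT}/6$. ∎

## Appendix B. Termination of MK-KM and MK-KM'

These procedures of [16] fix three and two initial elements, respectively. They then accept an improving feasible swap, relabel all other selected elements greedily, and repeat. The relabeling can undo the improvement.

Take $k=2$, unit weights and $B=5$. The ground set consists of $1,2,3$ and three extra elements (two for MK-KM'). A set is independent if it contains at most two of $1,2,3$. With $n_i=|X_i\cap\{1,2,3\}|$, let
$$f(X_1,X_2)=100\cdot\#\{\text{selected extra elements}\}+\begin{cases}5n_2&\text{if }n_1=0,\\6+3n_2&\text{if }n_1\ge1.\end{cases}$$
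All marginal gains are nonnegative and satisfy (1), so $f$ is monotone and $2$-submodular by the characterization in [15].

The extra elements are fixed initially, and two of $1,2,3$ are then added. Greedy labeling of any two of these gives the first label $1$ and the second label $2$, contributing $9$. Swapping the element with label $1$ for the unused element with label $2$ would contribute $10$, so a swap is accepted. Relabeling brings the contribution back to $9$, and the loop never ends.
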